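\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket,times}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the concavity of the entropy photon number under pure loss: one mode with a quantum memory, and many modes up to transmissivity $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the entropy photon number at the output of a beam splitter is a concave function of the transmissivity when one input is the vacuum and the other is any one-mode state of finite mean photon number. This is the photon-number form of Costa's concavity of entropy power. It remains true when the entropy is taken jointly with a quantum memory of finite entropy. This gives a conditional Entropy Photon-Number Inequality for one mode and a vacuum port, which is tight for all values of the entropies. For any number of modes, with finite mean photon number and no memory, we prove concavity on $[0,1/2]$ for every input. We prove it on all of $[0,1]$ for pure states, mixtures of coherent states and states diagonal in the number basis. Concavity fails if the vacuum is replaced by any other thermal state.
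\end{abstract}

\section{Introduction}

Guha, Erkmen and Shapiro \cite{ges} proposed the Entropy Photon-Number Inequality (EPnI) as the bosonic form of Shannon's entropy power inequality. Let $A$ and $B$ be independent systems of $n$ modes each, and let $C$ be the output of a beam splitter of transmissivity $\eta$, with annihilation operators
\begin{equation}
c_k=\sqrt{\eta}\,a_k+\sqrt{1-\eta}\,b_k,\qquad k=1,\dots,n.
\end{equation}
Let $S$ be the von Neumann entropy in nats and $g(x)=(x+1)\log(x+1)-x\log x$. The entropy photon number of a state is $g^{-1}(S/n)$, and the EPnI reads
\begin{equation}
\label{epni}
g^{-1}[S(C)/n]\geq\eta\,g^{-1}[S(A)/n]+(1-\eta)\,g^{-1}[S(B)/n].
\end{equation}

The case where $\rho_B$ is the vacuum describes pure loss, and it determines the capacity region of the pure-loss broadcast channel \cite{gse}. In this case write
\begin{equation}
h(\eta)\triangleq g^{-1}[S(C)/n].
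\end{equation}
Das, Sharma and Muthukrishnan \cite{dsm} studied $h$ for one-mode states diagonal in the number basis. They showed that \eqref{epni} holds for all such states if and only if $h(\eta)/\eta$ is always nonincreasing, and they proved some special cases. De Palma, Trevisan and Giovannetti \cite{dtg} settled the vacuum case for one mode. A recent preprint of OpenAI \cite{openai} proves \eqref{epni} for all finite-energy inputs.

The classical inequality has a stronger form when one input is Gaussian. Costa's theorem \cite{costa} says, after rescaling, that the entropy power of $\sqrt\eta X+\sqrt{1-\eta}Z$ is concave in $\eta$ when $Z$ is white Gaussian noise independent of $X$. The corresponding question here is whether $h$ is concave. Since $h(0)=0$, concavity would imply the monotonicity considered in Ref.~\cite{dsm}. It would also be tight, because $h$ is linear for thermal inputs.

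Several weaker or related statements are known. The entropy itself is concave in $\eta$. This was proved by Yu and Johnson \cite{yj} for ultra-log-concave photon distributions and by Lupu-Gladstein et al.\ \cite{lg} for general states. The entropy power $e^{S/n}$ is concave along the quantum heat flow \cite{hkv,dpr}. De Palma and Trevisan \cite{dt} proved an entropy power inequality with a quantum memory $M$, which for a vacuum port is
\begin{equation}
\label{cepi}
e^{S(CM)/n}\geq\eta\,e^{S(AM)/n}+(1-\eta)\,e^{S(M)/n}.
\end{equation}
For a thermal input other than the vacuum, without memory, none of these is an equality. To the best of our knowledge, the concavity of $h$ has not been established even in the setting of Ref.~\cite{dsm}.

In this paper we prove the following, with $\rho_B$ the vacuum and $A$ of finite mean photon number.
\begin{enumerate}
\item For $n=1$ and any memory with $S(M)<\infty$, the function $g^{-1}[S(CM)]$ is concave on $[0,1]$ (Theorem~\ref{thm1}). In particular,
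\begin{equation}
\label{cepni}
g^{-1}[S(CM)]\geq\eta\,g^{-1}[S(AM)]+(1-\eta)\,g^{-1}[S(M)].
\end{equation}
This gives the exact minimum of $S(CM)$ for every pair of values of $S(AM)$ and $S(M)$. It implies the one-mode vacuum cases of both \eqref{epni} and \eqref{cepi}. Concavity in the gain of the quantum-limited amplifier also follows.
\item For any $n$ and no memory, $h$ is concave on $[0,1]$ if $\rho_A$ is diagonal in the number basis (Theorem~\ref{thm2}).
\item For any $n$, no memory and any $\rho_A$, the function $h$ is concave on $[0,1/2]$ (Theorem~\ref{thm3}). It is concave on $[0,1]$ if $\rho_A$ is pure or is a mixture of coherent states.
\end{enumerate}
The proofs do not use \eqref{epni}. In Section~\ref{disc} we show that concavity fails for every thermal $\rho_B$ other than the vacuum, and we list the multimode cases that we have not settled.

\section{The beam splitter with a vacuum input}

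Let $\cE_\eta$ be the channel from $A$ to $C$ with $B$ in the vacuum, so that $\cE_\tau\circ\cE_\eta=\cE_{\tau\eta}$. Let $\rho$ be a state of $AM$, where $M$ may be trivial. We assume that $S(M)<\infty$ and that $A$ has a finite mean photon number $\bar N$ per mode. Define
\begin{equation}
\rho_\eta\triangleq(\cE_\eta\otimes\mathrm{id})(\rho),\quad
H(\eta)\triangleq\frac{S(\rho_\eta)}{n},\quad
h(\eta)\triangleq g^{-1}[H(\eta)],\quad
\av{X}_\eta\triangleq\tr(\rho_\eta X).
\end{equation}

We call $\rho$ \emph{finite} if $\dim M<\infty$ and the total photon number is bounded on its support. Every $H$ is the pointwise limit of such functions for finite states. To see this, first project $M$ on the leading eigenvectors of $\rho_M$. The projection commutes with the channel, and the ordered eigenvalues of the projected output increase to those of $\rho_\eta$. Hence the entropies of the normalized states converge. Next, truncate the total photon number and normalize. This does not increase $\bar N$, and for fixed $\dim M<\infty$ the entropy is continuous in trace norm on states of bounded mean photon number \cite{winter}. It is therefore enough to prove concavity for finite states, and \emph{all lemmas below assume that $\rho$ is finite}.

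By an operator we mean a linear map, on the vectors of bounded photon number, that changes the total photon number by at most a fixed amount. These maps form a $*$-algebra that contains the $a_k$, and all expectations below are finite sums.

Fix $\eta,s\in(0,1)$. Let $p_0\geq\dots\geq p_{L-1}>0=p_L=\dots$ be the eigenvalues of $\rho_\eta$. We take matrix elements in a corresponding eigenbasis of vectors of bounded photon number, and set
\begin{equation}
w_{ij}\triangleq\sum_k|(a_k)_{ij}|^2,\qquad
\lambda_{ij}\triangleq sp_i+(1-s)p_j,\qquad
f_{ij}(s)\triangleq\frac{w_{ij}p_j}{\lambda_{ij}}.
\end{equation}
Fractions with $\lambda_{ij}=0$ are read as zero. For an operator $X$ and a tuple of operators $\pmb X=(X_1,\dots,X_n)$, let
\begin{align}
\|X\|_{\eta,s}^2&\triangleq s\av{XX^\dagger}_\eta+(1-s)\av{X^\dagger X}_\eta=\sum_{i,j}\lambda_{ij}|X_{ij}|^2,\\
Q_{\eta,s}(\pmb X)&\triangleq\sum_k\left[\|X_k\|_{\eta,s}^2-2\,\mathrm{Re}\av{a_k^\dagger X_k}_\eta+\av{a_k^\dagger a_k}_\eta\right].
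\end{align}
The first lemma expresses $\Theta(\eta)\triangleq\eta H'(\eta)$, the derivative studied in Ref.~\cite{dsm}, through minima of $Q$. Decompositions of this kind are familiar from the theory of monotone metrics \cite{lr}.

\begin{lemma}
\label{deriv}
The function $H$ is smooth on $(0,1)$, we have $f_{ij}=0$ unless $i,j<L$, and
\begin{equation}
\label{theta}
\Theta(\eta)=\int_0^1u(\eta,s)\,ds,\qquad u(\eta,s)\triangleq\frac1n\sum_{i,j}f_{ij}(s)(p_i-p_j).
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(i)] The minimum of $Q_{\eta,s}$ is $ns\,u(\eta,s)$, attained at $(X_k)_{ij}=(a_k)_{ij}\,p_j/\lambda_{ij}$.
\item[(ii)] Let $n\nu(\eta,s)$ be the minimum of $Q_{\eta,s}$ subject to $\sum_k\av{[X_k,a_k^\dagger]}_\eta=0$. Then $-s<\nu\leq\eta\bar N$ and $u=\nu/(s+\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Kraus operators of $\cE_\eta$ are nonzero multiples of $\eta^{\hat N/2}a^\alpha$, where $\hat N$ is the total photon number and $\alpha$ is a multi-index. Hence the range of $\rho_\eta$ is $\eta^{\hat N/2}\sum_\alpha a^\alpha(\mathrm{ran}\,\rho)$. Its dimension does not depend on $\eta\in(0,1)$, so $H$ is smooth. It is invariant under every $a_k$, so $w_{ij}=0$ for $j<L\leq i$. This gives the claim about $f_{ij}$. From
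\begin{equation}
\eta\frac{d\rho_\eta}{d\eta}=\sum_k\left[\tfrac12a_k^\dagger a_k\rho_\eta+\tfrac12\rho_\eta a_k^\dagger a_k-a_k\rho_\eta a_k^\dagger\right]
\end{equation}
we get $n\Theta=\sum_{i,j<L}w_{ij}p_j\log(p_i/p_j)$. Now \eqref{theta} follows from $\log(p_i/p_j)=\int_0^1(p_i-p_j)\,ds/\lambda_{ij}$.

For (i), minimize each term $\lambda_{ij}|X_{ij}|^2-2p_j\mathrm{Re}(\overline{a_{ij}}X_{ij})+p_j|a_{ij}|^2$ separately. Its least value is $|a_{ij}|^2\,s\,p_j(p_i-p_j)/\lambda_{ij}$.

For (ii), put $Y_k=a_k-X_k$. The constraint becomes
\begin{equation}
\sum_k\av{[Y_k,a_k^\dagger]}_\eta=\sum_{k,i,j}(Y_k)_{ij}\overline{(a_k)_{ij}}\,(p_i-p_j)=n,
\end{equation}
and under it $\sum_k\|Y_k\|^2_{\eta,s}=Q_{\eta,s}(\pmb X)+ns$. By the Cauchy--Schwarz inequality and its equality case,
\begin{equation}
n(\nu+s)=\frac{n^2}{J},\qquad J\triangleq\sum_{i,j}w_{ij}\frac{(p_i-p_j)^2}{\lambda_{ij}}.
\end{equation}
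The commutation relations give $\sum_{i,j}w_{ij}(p_i-p_j)=n$. Hence $J>0$ and $sJ=n(1-u)$, which yields $\nu>-s$ and $u=\nu/(s+\nu)$. Taking $\pmb X=0$ gives $\nu\leq\eta\bar N$.
\end{proof}

We next compare two transmissivities $\eta$ and $\xi=\tau\eta$, where $0<\tau<1$. Let $X(c)$ denote the operator $X$ acting on the modes $c=\sqrt\tau a+\sqrt{1-\tau}b$ and on $M$. Let $\hat X\triangleq\bra{0}_BX(c)\ket{0}_B$, so that $\av{\hat X}_\eta=\av{X}_\xi$. Since $X(c)$ commutes with the other output of the beam splitter,
\begin{equation}
\label{comm}
[X(c),a_k^\dagger]=\sqrt\tau\,[X,a_k^\dagger](c),\qquad
[X(c),b_k^\dagger]=\sqrt{1-\tau}\,[X,a_k^\dagger](c).
\end{equation}
Also, $\bra0_Bb_k^\dagger=0$ gives $\av{a_k^\dagger X}_\xi=\sqrt\tau\av{a_k^\dagger\hat X}_\eta$. Therefore, for all $s,s'\in(0,1)$,
\begin{equation}
\label{transfer}
\tau\,Q_{\eta,s}\big(\hat{\pmb X}/\sqrt\tau\big)-Q_{\xi,s'}(\pmb X)=\sum_k\left[\|\hat X_k\|^2_{\eta,s}-\|X_k\|^2_{\xi,s'}\right].
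\end{equation}
The right side is controlled by the Schwarz inequality, in which we keep one remainder term.

\begin{lemma}
\label{schwarz}
For any operator $X$, with $U_k\triangleq[X,a_k^\dagger]$,
\begin{align}
\av{\hat X^\dagger\hat X}_\eta&\leq\av{X^\dagger X}_\xi,\\
\av{\hat X\hat X^\dagger}_\eta&\leq\av{XX^\dagger}_\xi-(1-\tau)\sum_k\av{\hat U_k\hat U_k^\dagger}_\eta.
\end{align}
\end{lemma}
\begin{proof}
Let $\phi$ purify $\rho_\eta$. The vector $X(c)^\dagger(\phi\otimes\ket0_B)$ has squared norm $\av{XX^\dagger}_\xi$. Its component with no photon in $B$ is $\hat X^\dagger\phi$. By \eqref{comm}, its component with a single photon in the mode $b_k$ is
\[
\bra0_B[b_k,X(c)^\dagger]\ket0_B\,\phi=\sqrt{1-\tau}\,\hat U_k^\dagger\phi .
\]
This proves the second inequality. The first follows on replacing $X$ by $X^\dagger$ and dropping the sum.
\end{proof}

Finally, we record when $g^{-1}$ of a function is concave. Define
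\begin{equation}
V(x)\triangleq-\frac{g'(x)^2}{g''(x)}=x(x+1)\log^2\Big(1+\frac1x\Big),\qquad V(0)\triangleq0,\qquad v\triangleq V\circ g^{-1}.
\end{equation}
For a smooth positive function $K$, differentiating twice shows that $g^{-1}(K)$ is concave if and only if
\begin{equation}
\label{crit}
(K')^2\leq-K''\,v(K).
\end{equation}
With $\beta=g'(x)$, we have $V(x)=[(\beta/2)/\sinh(\beta/2)]^2<1$ and $v'(g(x))=\beta\coth(\beta/2)-2$. The last expression is positive and decreases with $x$. Hence $v$ is increasing and concave, as was noted in Ref.~\cite{ado}.

\section{$A$ is one mode with a quantum memory and $\rho_B$ is the vacuum state}

In this section $n=1$. As in Villani's proof of Costa's theorem \cite{villani}, we first bound the second derivative by a mean square. Let $X_s$ be the minimizer in Lemma~\ref{deriv}(i) and let $U(s)\triangleq[X_s,a^\dagger]$.

\begin{lemma}
\label{second}
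For all $\eta\in(0,1)$,
\begin{equation}
-\eta^2H''(\eta)\geq\int_0^1\av{U(s)U(s)^\dagger}_\eta\,ds.
\end{equation}
\end{lemma}
\begin{proof}
We prove the claim at a point $\xi$. Let $X_s$ be the minimizer at $\xi$, take $\eta\in(\xi,1)$, and use $\hat X_s/\sqrt\tau$ as a trial operator at $\eta$. By \eqref{transfer} with $s'=s$ and Lemma~\ref{schwarz},
\begin{equation}
\tau\,u(\eta,s)\leq u(\xi,s)-(1-\tau)\av{\hat U(s)\hat U(s)^\dagger}_\eta.
\end{equation}
Integrating over $s$ and dividing by $1-\tau=(\eta-\xi)/\eta$, we get
\begin{equation}
-\xi\eta\,\frac{H'(\eta)-H'(\xi)}{\eta-\xi}\geq\int_0^1\av{\hat U(s)\hat U(s)^\dagger}_\eta\,ds.
\end{equation}
Now let $\eta\downarrow\xi$ and apply Fatou's lemma.
\end{proof}

Since $\av{U(s)}_\eta=u(\eta,s)$, the plain Cauchy--Schwarz inequality would give $(H')^2\leq-H''$, which is only the concavity of $e^H$. To gain the factor $v(H)$ in \eqref{crit}, we attach a thermal state to each gap in the spectrum of $\rho_\eta$. For $1\leq k\leq L$ let
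\begin{equation}
\delta_k\triangleq p_{k-1}-p_k,\qquad x_k\triangleq p_k/\delta_k .
\end{equation}
Thus $x_k$ is the mean photon number of the thermal state whose successive eigenvalues have the ratio $p_k/p_{k-1}$. Sums involving $x_k$ run over the $k$ with $\delta_k>0$. Note that $\sum_kk\delta_k=1$.

\begin{lemma}
\label{gaps}
We have
\begin{equation}
\sum_kk\delta_k\,g(x_k)\leq H(\eta),\qquad \sum_kk\delta_k\,V(x_k)\leq v[H(\eta)].
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi(p,q)\triangleq p\,H_b(q/p)$ for $0\leq q\leq p$, where $H_b$ is the binary entropy. Then $\delta_kg(x_k)=\Phi(p_{k-1},p_k)$, and $\Phi(p_{k-1},p_k)=0$ when $\delta_k=0$. With $T_l\triangleq\sum_{i\geq l}p_i$,
\begin{equation}
\sum_kk\delta_kg(x_k)=\sum_{l=0}^{L-1}\sum_{k=l+1}^{L}\Phi(p_{k-1},p_k)
\stackrel{a}{\leq}\sum_{l=0}^{L-1}\Phi(T_l,T_{l+1})\stackrel{b}{=}H(\eta).
\end{equation}
In $a$ we used that $\Phi$ is concave and homogeneous of degree one, hence superadditive, and $b$ is the chain rule for entropy. The second inequality follows from the first because $v$ is concave and increasing.
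\end{proof}

As in the majorization argument of Ref.~\cite{passive}, we now sum over the $k$ leading eigenvectors. We have $U(s)_{ii}=\sum_j[f_{ij}(s)-f_{ji}(s)]$, and so
\begin{equation}
\label{flux}
F_k(s)\triangleq\sum_{i<k}U(s)_{ii}=\sum_{i<k\leq j<L}[f_{ij}(s)-f_{ji}(s)].
\end{equation}

\begin{lemma}
\label{steep}
If $\delta_k>0$, then
\begin{equation}
\int_0^1F_k(s)\,ds\leq\left[V(x_k)\int_0^1F_k(s)^2\,ds\right]^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Since $F_L=0$, we may assume that $k<L$, so that $x\triangleq x_k>0$. We claim that $G(s)\triangleq(s+x)F_k(s)$ is nonincreasing.

Take $i<k\leq j<L$. Then $p_j/p_i\leq p_k/p_{k-1}<1$, so $y\triangleq p_j/(p_i-p_j)$ lies in $(0,x]$. Now $(s+x)f_{ij}(s)$ is a nonnegative multiple of $(s+x)/(s+y)$, which is nonincreasing. On the other hand, $f_{ji}(s)=w_{ji}p_i/[p_i-s(p_i-p_j)]$ is nonnegative and nondecreasing, and so is $(s+x)f_{ji}(s)$. The claim follows from \eqref{flux}.

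Let $z(s)\triangleq x(x+1)g'(x)/(s+x)$. Direct integration gives
\begin{equation}
\int_0^1\frac{z(s)-1}{s+x}\,ds=0,\qquad\int_0^1z(s)^2\,ds=V(x).
\end{equation}
The decreasing function $z-1$ therefore vanishes at some $s_0\in(0,1)$, and
\begin{equation}
\int_0^1[z(s)-1]F_k(s)\,ds=\int_0^1\frac{z(s)-1}{s+x}\,[G(s)-G(s_0)]\,ds\geq0.
\end{equation}
Thus $\int F_k\leq\int zF_k$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}
\label{thm1}
Let $A$ be one mode of finite mean photon number, let $S(M)<\infty$, and let $\rho_B$ be the vacuum. Then $g^{-1}[S(CM)]$ is a concave function of $\eta\in[0,1]$.
\end{theorem}
\begin{proof}
We may assume that $\rho$ is finite. Summation by parts gives
\begin{align}
u(\eta,s)&=\sum_ip_i\,U(s)_{ii}=\sum_k\delta_kF_k(s),\\
\label{hardy}
\av{U(s)U(s)^\dagger}_\eta&\geq\sum_ip_i\,U(s)_{ii}^2=\sum_k\delta_k\sum_{i<k}U(s)_{ii}^2\geq\sum_k\frac{\delta_k}{k}F_k(s)^2.
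\end{align}
Hence
\begin{align}
\eta H'(\eta)&\stackrel{a}{\leq}\sum_k\delta_k\Big[V(x_k)\int_0^1F_k^2\,ds\Big]^{1/2}\\
&\leq\Big[\sum_kk\delta_kV(x_k)\Big]^{1/2}\Big[\sum_k\frac{\delta_k}{k}\int_0^1F_k^2\,ds\Big]^{1/2}\\
\label{oneside}
&\stackrel{b}{\leq}\eta\sqrt{-H''(\eta)\,v[H(\eta)]},
\end{align}
where $a$ uses \eqref{theta} and Lemma~\ref{steep}, and $b$ uses Lemma~\ref{gaps}, \eqref{hardy} and Lemma~\ref{second}.

To bound $-H'$, let $R$ be a finite-dimensional system purifying $AM$, and let $D$ be the other output of the beam splitter. The state of $CDMR$ is pure, so $S(CM)=S(DR)$. Thus the entropy curve of the finite state $\rho_{AR}$, with $R$ as the memory, is $H(1-\eta)$. Applying \eqref{oneside} to it as well, we obtain
\begin{equation}
\label{main}
H''\leq0,\qquad|H'|\leq\sqrt{-H''\,v(H)}\qquad\text{on }(0,1).
\end{equation}
The rank of $\rho_\eta$ is constant on $(0,1)$, so $H$ is either identically zero or positive there. In the second case \eqref{main} gives \eqref{crit}. Continuity at the endpoints completes the proof.
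\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm1}, \eqref{cepni} holds. For all $x,y\geq0$, the minimum of $S(CM)$ over such states with $S(AM)=g(x)$ and $S(M)=g(y)$ equals $g[\eta x+(1-\eta)y]$.
\end{corollary}
\begin{proof}
Inequality \eqref{cepni} says that $h(\eta)\geq\eta h(1)+(1-\eta)h(0)$. It remains to attain it. If $x\geq y$, mix a thermal mode of mean $x$ with the vacuum to obtain modes $A$ and $M$ of means $x-y$ and $y$. Up to a beam splitter, the state of $CM$ is then the product of a vacuum and a thermal state of mean $y+\eta(x-y)$. If $x<y$, take this state with $x$ and $y$ exchanged and use its purifying system as the memory.
\end{proof}

Since $V<1$, the function $e^{g}$ is strictly concave. Hence \eqref{cepni} implies \eqref{cepi} for $n=1$, and it is strictly stronger whenever $0<\eta<1$ and $S(AM)\neq S(M)$.

The memory also lets us pass to the quantum-limited amplifier of gain $\kappa\geq1$. Its outputs are $c=\sqrt\kappa\,a+\sqrt{\kappa-1}\,b^\dagger$ and $d=\sqrt{\kappa-1}\,a^\dagger+\sqrt\kappa\,b$, with $B$ in the vacuum.

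\begin{corollary}
Under the assumptions of Theorem~\ref{thm1}, the functions $g^{-1}[S(CM)]$ and $g^{-1}[S(DM)]$ of the amplifier outputs are concave in $\kappa\in[1,\infty)$.
\end{corollary}
\begin{proof}
Fix $\kappa_1>1$. For $\kappa\leq\kappa_1$, the channel from $A$ to $D$ at gain $\kappa$ equals the one at gain $\kappa_1$ followed by $\cE_\eta$ with $\eta=(\kappa-1)/(\kappa_1-1)$. Theorem~\ref{thm1} therefore gives the claim for $DM$. If $R$ purifies $AM$, then $S(R)<\infty$ and $S(CM)=S(DR)$, which gives the claim for $CM$.
\end{proof}

\section{$\rho_A$ is a multimode state diagonal in the number basis and $\rho_B$ is the vacuum state}

From now on there is no memory. For a state diagonal in the number basis, loss acts on each photon count by binomial thinning. The counts may be arbitrarily correlated.

\begin{theorem}
\label{thm2}
If $\rho_A$ is an $n$-mode state of finite mean photon number that is diagonal in the number basis, then $h$ is concave on $[0,1]$.
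\end{theorem}
\begin{proof}
Truncation keeps the state diagonal, so we may assume that it is finite. Give mode $k$ its own transmissivity $\eta_k\in(0,1)$. Let $Z=(Z_1,\dots,Z_n)$ be the output counts, let $Z_{\neq k}$ be all counts but $Z_k$, and let $\mathsf H$ denote Shannon entropy. Then $\mathsf H(Z)$ is smooth in $(\eta_1,\dots,\eta_n)$. If $Z_k'$ is a further thinning of $Z_k$, then
\begin{equation}
\mathsf H(Z)-\mathsf H(Z_k',Z_{\neq k})=\mathsf H(Z_k|Z_k',Z_{\neq k})-\mathsf H(Z_k'|Z_k).
\end{equation}
By data processing, the right side cannot decrease when another count $Z_l$ is thinned. Hence $\partial_k\partial_l\mathsf H(Z)\leq0$ for $k\neq l$. Setting all $\eta_k=\eta$, we get
\begin{equation}
-nH''\geq-\sum_k\partial_k^2\mathsf H(Z).
\end{equation}

Let $P_{k,y}\triangleq\Pr\{Z_{\neq k}=y\}$ and $H_{k,y}\triangleq\mathsf H(Z_k|Z_{\neq k}=y)$. The first does not depend on $\eta_k$. The second, as a function of $\eta_k$, is the entropy curve of a finite one-mode state, so it satisfies \eqref{main}. By the Cauchy--Schwarz inequality,
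\begin{align}
(nH')^2=\Big[\sum_{k,y}P_{k,y}\,\partial_kH_{k,y}\Big]^2
&\leq\Big[-\sum_k\partial_k^2\mathsf H(Z)\Big]\sum_{k,y}P_{k,y}\,v(H_{k,y})\\
&\stackrel{a}{\leq}-nH''\cdot n\,v(H).
\end{align}
In $a$ we used that $v$ is concave and increasing and that $\sum_k\mathsf H(Z_k|Z_{\neq k})\leq\mathsf H(Z)$. This is \eqref{crit}.
\end{proof}

\section{$\rho_A$ is an arbitrary multimode state and $\rho_B$ is the vacuum state}

For entangled inputs we cannot condition on the other modes. We use instead the fact that an output of transmissivity at most $1/2$ can be produced twice from the same input. This yields a Schwarz inequality that mixes the two operator orderings. A related expansion with nonnegative coefficients was used for the purity in Ref.~\cite{lg}. As before, $\xi=\tau\eta$ with $0<\tau<1$ and $0<\eta<1$.

\begin{lemma}
\label{mixed}
If there is no memory and $\xi\leq1/2$, then every operator $X$ satisfies
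\begin{equation}
\av{\hat X\hat X^\dagger}_\eta\leq\tau\av{XX^\dagger}_\xi+(1-\tau)\av{X^\dagger X}_\xi.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Psi$ be a purification of $\rho_A$ tensored with the vacua of two $n$-mode systems $b$ and $b'$. For a unit vector $e\in\mathbb R^2$, put
\begin{equation}
b_e=e_1b+e_2b',\qquad c_e=\sqrt\xi\,a+\sqrt{1-\xi}\,b_e,\qquad X_e=X(c_e).
\end{equation}
The operator $X_e$ acts only on the modes $a$ and $b_e$. Hence
\begin{equation}
\label{expand}
X_e^\dagger\Psi=\sum_\alpha\phi_\alpha\otimes\frac{(b_e^\dagger)^\alpha}{\sqrt{\alpha!}}\ket0,
\end{equation}
where the sum is finite and the vectors $\phi_\alpha$ do not depend on $e$. There is a similar expansion of $X_e\Psi$. It follows that, for all unit vectors $e$ and $e'$,
\begin{equation}
\bra\Psi X_eX_{e'}^\dagger\ket\Psi=\ell(e\cdot e'),\qquad\bra\Psi X_{e'}^\dagger X_e\ket\Psi=r(e\cdot e'),
\end{equation}
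where $\ell(t)=\sum_\alpha\|\phi_\alpha\|^2t^{|\alpha|}$ and $r$ are polynomials with nonnegative coefficients. We evaluate them at three points.

First, $e=e'$ gives $\ell(1)=\av{XX^\dagger}_\xi$ and $r(1)=\av{X^\dagger X}_\xi$.

Second, $q\triangleq\xi/(1-\xi)$ is at most $1$, so we can choose $e\cdot e'=-q$. Then $[c_e,c_{e'}^\dagger]=0$, so $X_e$ and $X_{e'}^\dagger$ act on different modes and commute. Therefore
\begin{equation}
\ell(-q)=r(-q)\leq r(1).
\end{equation}

Third, let $t\triangleq\tau-(1-\tau)q=\tau(1-\eta)/(1-\xi)\in[0,1]$ and $e=(\sqrt t,\sqrt{1-t})$. Then
\[
c_e=\sqrt\tau\big(\sqrt\eta\,a+\sqrt{1-\eta}\,b\big)+\sqrt{1-\tau}\,b'.
\]
Projecting \eqref{expand} on the vacuum of $b'$ and taking the squared norm gives $\av{\hat X\hat X^\dagger}_\eta=\ell(t)$.

Now $t^j\leq\tau+(1-\tau)(-q)^j$ for every integer $j\geq0$. This is an equality for $j=0$, and for $j\geq1$ it follows from $t^j\leq t$ and $(-q)^j\geq-q$. Hence
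\begin{equation}
\ell(t)\leq\tau\ell(1)+(1-\tau)\ell(-q)\leq\tau\ell(1)+(1-\tau)r(1).\qedhere
\end{equation}
\end{proof}

For $s'=s$, the next lemma is an inequality of Stam type, as in Ref.~\cite{ks}. Lemma~\ref{mixed} is what allows $s'$ to differ from $s$.

\begin{lemma}
\label{stam}
If there is no memory, $\xi\leq1/2$ and $\tau s\leq s'\leq s$, then
\begin{equation}
\nu(\xi,s')\geq\tau\,\nu(\eta,s).
\end{equation}
\end{lemma}
\begin{proof}
The inequality $\|\hat X\|_{\eta,s}^2\leq\|X\|_{\xi,s'}^2$ holds for $s'=s$ by Lemma~\ref{schwarz}, and for $s'=\tau s$ by Lemmas~\ref{schwarz} and~\ref{mixed}. Its right side is affine in $s'$, so it holds in between. By \eqref{comm}, if $\pmb X$ satisfies the constraint of Lemma~\ref{deriv}(ii) at $\xi$, then $\hat{\pmb X}/\sqrt\tau$ satisfies it at $\eta$. The claim now follows from \eqref{transfer}.
\end{proof}

For a thermal input of mean $x$ per mode we have $\Theta(\eta)=\theta(\eta x)$, where
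\begin{equation}
\theta(y)\triangleq y\,g'(y)=\int_0^1\frac{y}{s+y}\,ds,\qquad\theta(0)\triangleq0.
\end{equation}
We now compare $\Theta$ with these curves. The result is an analogue of the single-crossing property of the mean-square error in Gaussian noise \cite{gwsv}.

\begin{lemma}
\label{cross}
If there is no memory, $\xi\leq1/2$ and $x>0$, then
\begin{equation}
\frac{\Theta(\xi)-\theta(\xi x)}{\theta'(\xi x)}\geq\tau\,\frac{\Theta(\eta)-\theta(\eta x)}{\theta'(\eta x)}.
\end{equation}
\end{lemma}
\begin{proof}
For $y>0$, $0<s<1$ and $\nu>-s$, let
\begin{equation}
\pi_y(s)\triangleq\frac{s}{\theta'(y)(s+y)^2},\qquad
\Delta(s,\nu,y)\triangleq\frac{(s+y)(\nu-y)}{s+\nu}=\nu-y-\frac{(\nu-y)^2}{s+\nu}.
\end{equation}
Then $\pi_y$ is a probability density on $(0,1)$. The function $\Delta$ is homogeneous of degree one and is nondecreasing in $s$ and in $\nu$. By Lemma~\ref{deriv},
\begin{equation}
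\label{avg}
\frac{\Theta(\eta)-\theta(y)}{\theta'(y)}=\int_0^1\Delta[s,\nu(\eta,s),y]\,\pi_y(s)\,ds,
\end{equation}
and likewise with $\xi$ in place of $\eta$.

Put $y=\eta x$, and let $s\mapsto s'$ be the increasing map of $(0,1)$ that carries $\pi_y$ to $\pi_{\tau y}$. The ratio $\pi_{\tau y}/\pi_y$ is decreasing, so $s'\leq s$. The variable $s'/\tau$ has density proportional to $t/(t+y)^2$ on $(0,1/\tau)$, and $\pi_y$ is this law conditioned on $t<1$. So $s'/\tau\geq s$. Lemma~\ref{stam} therefore applies, and
\begin{align}
\Delta[s',\nu(\xi,s'),\tau y]&\geq\Delta[s',\tau\nu(\eta,s),\tau y]\\
&\geq\Delta[\tau s,\tau\nu(\eta,s),\tau y]=\tau\,\Delta[s,\nu(\eta,s),y].
\end{align}
Integrating against $\pi_y$ and using \eqref{avg} on both sides proves the lemma.
\end{proof}

\begin{theorem}
\label{thm3}
Let $\rho_A$ be any $n$-mode state with a finite mean photon number $\bar N$ per mode, and let $0<\eta_0\leq1/2$. There are $x\in[0,\bar N]$ and $\gamma\geq0$ such that
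\begin{equation}
\label{tangent}
H(\eta)\leq\gamma+g(\eta x)\qquad\forall\ \eta\in[0,1],
\end{equation}
with equality at $\eta=\eta_0$. Consequently, on all of $[0,1]$, the graph of $h$ lies below a straight line that touches it at $\eta_0$. In particular, $h$ is concave on $[0,1/2]$.
\end{theorem}
\begin{proof}
Suppose first that $\rho_A$ is finite. For $\xi<\eta_0$ we have $\xi+\eta_0\leq1$. We can therefore split off three beams $C'$, $G$ and $C''$ from $A$, with transmissivities $\xi$, $\eta_0-\xi$ and $\xi$. Weak monotonicity \cite{liebruskai} states that $S(C'G)+S(C''G)\geq S(C')+S(C'')$, which here means
\begin{equation}
\label{mono}
H(\eta_0)\geq H(\xi).
\end{equation}
So $\Theta(\eta_0)\geq0$. By Lemma~\ref{deriv}(ii) we also have $\Theta(\eta_0)\leq\theta(\eta_0\bar N)$. Hence $\Theta(\eta_0)=\theta(\eta_0x)$ for some $x\in[0,\bar N]$.

If $x>0$, Lemma~\ref{cross} shows that $\Theta(\eta)-\theta(\eta x)$ is nonnegative for $\eta<\eta_0$ and nonpositive for $\eta>\eta_0$. This difference is $\eta$ times the derivative of $H(\eta)-g(\eta x)$, which is therefore largest at $\eta_0$.

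If $x=0$, apply Lemma~\ref{cross} with $\xi=\eta_0$ and any $x'>0$. It gives $\Theta(\eta)\leq\theta(\eta x')$ for $\eta>\eta_0$, and letting $x'\downarrow0$ gives $\Theta(\eta)\leq0$. Together with \eqref{mono}, this shows that $H$ is largest at $\eta_0$.

In both cases \eqref{tangent} holds with $\gamma=H(\eta_0)-g(\eta_0x)$, and taking $\eta=0$ shows that $\gamma\geq0$. For a general state, apply this to its truncations and pass to a subsequence along which $x$ converges in $[0,\bar N]$.

Finally, let $K(\eta)\triangleq\gamma+g(\eta x)$. If $x>0$, then $(K')^2=-K''\,V(\eta x)\leq-K''\,v(K)$, because $v$ is increasing. So $g^{-1}(K)$ is concave by \eqref{crit}, and it is constant if $x=0$. Its tangent at $\eta_0$ is the required line.
\end{proof}

\begin{corollary}
If $\rho_A$ is an $n$-mode state of finite mean photon number that is pure or is a mixture of coherent states, then $h$ is concave on $[0,1]$.
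\end{corollary}
\begin{proof}
For a pure state $h(\eta)=h(1-\eta)$, so Theorem~\ref{thm3} gives a supporting line at every point of $(0,1)$. A mixture of coherent states equals $\cE_{1/2}(\tilde\rho)$, where $\tilde\rho$ is the same mixture with all amplitudes multiplied by $\sqrt2$. Then $h(\eta)=\tilde h(\eta/2)$, and $\tilde h$ is concave on $[0,1/2]$.
\end{proof}

In the first case $nH$ is the entanglement between the two outputs of the beam splitter. In the second it is the Holevo information of an arbitrary coherent-state code after loss. Theorem~\ref{thm3} also gives $h(\eta_0)/\eta_0\geq h(\eta)/\eta$ whenever $\eta_0\leq\min\{\eta,1/2\}$. This is a short independent proof of the case of Ref.~\cite{openai} that the broadcast converse of Ref.~\cite{gse} needs, since the weaker receiver gets at most half of the light.

\section{Discussion}
\label{disc}

Costa's theorem holds for Gaussian noise of any variance, and the EPnI holds for any thermal $\rho_B$. The concavity of $h$, however, needs the vacuum.

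To see this, let $n=1$ and $\rho_A=\ket1\bra1$, and let $\rho_B$ be thermal with mean $E>0$. Put $\eta=1-\epsilon$, $y=\epsilon E$ and $\mu=\eta/(1+y)$. The channel is $\cE_\mu$ followed by the quantum-limited amplifier of gain $1+y$. The output therefore has the eigenvalues
\begin{equation}
z_k=\frac{(1-\mu)\,y^k+\mu\,k\,y^{k-1}}{(1+y)^{k+1}},\qquad k\geq0.
\end{equation}
Thus $z_0=(E+1)\epsilon+O(\epsilon^2)$ and $z_2=2E\epsilon+O(\epsilon^2)$, while the terms with $k\geq3$ contribute $O(\epsilon^2\log\frac1\epsilon)$ to the entropy. With $\alpha=3E+1$, we get
\begin{equation}
S(C)=g(\alpha\epsilon)+\alpha\epsilon\,H_b(2E/\alpha)+o(\epsilon).
\end{equation}
Hence $h(1-\epsilon)/\epsilon>\alpha$ for small $\epsilon$. This ratio also tends to $\alpha$, because $g(\alpha'\epsilon)-g(\alpha\epsilon)\sim(\alpha'-\alpha)\epsilon\log\frac1\epsilon$ for every $\alpha'>\alpha$. If $h$ were concave, then, as $h(1)=0$, the ratio could not exceed its limit. So $h$ is not concave for any $E>0$.

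For the vacuum port and $n\geq2$, two questions remain open. We have not proved concavity on $(1/2,1]$ for general mixed states, and we have not proved the $n$-mode form of \eqref{cepni}. The second would imply the first. Indeed, for $\eta_1<\eta_2$ one can take a fraction $\eta_1$ of the light as the memory and a further fraction $\eta_2-\eta_1$ as the input, and \eqref{cepni} then says that $h$ lies above its chord on $[\eta_1,\eta_2]$. Neither of our arguments covers these cases as it stands. Lemma~\ref{gaps} bounds the sum over the gaps by the total entropy rather than the entropy per mode. Lemma~\ref{mixed} needs two commuting copies of the output, which are not available above transmissivity $1/2$ or in the presence of a quantum memory.

\end{document}
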